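# One Key per Cache Suffices for Demand Privacy in Multi-Access Coded Caching When Every Subfile Is Cached

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files serves $K$ users, each reading $L<K$ cyclically consecutive caches out of $K$. No single user, even one who knows the library, may learn anything about the other demands. Known constructions make a non-private scheme private by adding $\lceil\tau\rceil(1-LM/N)$ files to each cache of size $M$, where $\tau=(K-1)/(K-L)$. They require an uncoded, file-symmetric placement with no repetition among a user's caches, and a delivery that can serve $K$ distinct files. Under the same assumptions, we reduce the addition to $1-LM/N+(\tau-1)\beta$, where $\beta$ is the fraction of a file stored in no cache. Thus the factor $\lceil\tau\rceil$, which can be as large as $K-1$, becomes $1$ whenever every subfile is cached. Among schemes that retain the given placement, and as $N\to\infty$, the addition is optimal for $\beta=0$ and within a factor of two in general. For unrestricted schemes, we show that $\tau$ is the least cache size at which the rate stays bounded as $N\to\infty$. We also show that the optimal rate is $1-LM/N$ whenever $0\le 1-LM/N\le 1/(L\lceil K/L\rceil+1)$.

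**Index Terms.** Coded caching, multi-access network, demand privacy, converse bounds.

## I. Introduction

Coded caching [1] uses content stored in advance to make one transmission useful to several users. In the multi-access model of [2], each user reads $L$ neighbouring caches on a cycle. Schemes for this model include [3]–[5]. Their decoders rely on knowing which files the other users have requested.

For dedicated caches, ways of hiding the requests are developed in [6]–[9]. Yan and Tuninetti [8] give each user a secret linear combination of the files as a key, and deliver the sum of that key and the requested file. Liang, Wan, Cheng and Caire [10] and Namboodiri and Rajan [11] carry this method to the multi-access network by splitting every key into shares. Theorem 2 of [11] lifts a non-private pair $(M,R)$ to the private pair
$$\big(M+t(1-LM/N),\,R\big). \tag{1}$$
Here $t$ is the size of a *private set*, a set of caches that only one user can read in full. Each cache is hidden from $K-L$ users, and $K-1$ users must be excluded, so
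$$t\ge\tau:=\frac{K-1}{K-L}.$$
The value $t=\lceil\tau\rceil$ is attained in [11].

More recently, in a study of file secrecy, Fang, Lu, Liu and Kang [12, Theorem 2] gave an encoder that conveys one secret to each user with $\tau$ units of storage per cache. Applying it to the keys of [8] replaces $t$ by $\tau$ in (1). We therefore take $\tau(1-LM/N)$ as the benchmark.

Our results are the following.

- For the schemes lifted in [10], [11], additional memory $1-LM/N+(\tau-1)\beta$ is enough, where $\beta$ is the uncached fraction of a file. This never exceeds the benchmark, and it is smaller by the factor $\tau$ when $\beta=0$ (Section III-A, Theorem 1).
- Among schemes that retain the non-private placement, and as $N\to\infty$, this amount is optimal if $\beta=0$, $M=0$ or $L\in\{1,K-1\}$. In all other cases it is within a factor of two (Section III-B, Theorem 2).
- A converse for all demand-private schemes determines the leading term of the optimal rate for each fixed $M$ as $N\to\infty$ (Section III-B, Theorem 3).
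- A randomized coded placement attains the exact optimal rate on an interval of large cache sizes, for all $K$, $L<K$ and $N$ (Section III-C, Theorem 4).

We use the privacy condition of [11], in which a user may know the library. Our schemes also meet the weaker condition of [10]. Theorems 2 and 3 are not claimed under that weaker condition.

### A. Notations

We write $[n]=\{1,\dots,n\}$. User and cache indices are read modulo $K$. The $i$-th unit row vector is $\mathbf e_i$. The field $\mathbb F$ has $2^\nu$ elements, with $\nu$ sufficiently large but independent of the file size. We use the standard fact that finitely many nonzero polynomials over $\mathbb F_2$ have a common non-root over every sufficiently large such field.

## II. System Model

The library $\mathbf W=(W_1,\dots,W_N)$ consists of independent uniform files of $F$ bits. User $k$ reads the caches indexed by $\mathcal L_k=\{k,\dots,k+L-1\}$, where $1\le L<K$. The demands $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$ are uniform on $[N]^K$. The library, the demands and the server's private randomness are independent.

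In the *placement phase*, cache $j$ receives a string $Z_j$ of $MF$ bits computed from the library and the randomness. In the *delivery phase*, the server learns $\mathcal D$ and broadcasts a string $X$ of $RF$ bits. For every $k$ we require
$$H(W_{\mathcal D_k}\mid Z_{\mathcal L_k},\mathcal D_k,X)=0, \tag{2}$$
$$I\big((\mathcal D_u)_{u\ne k};\,Z_{\mathcal L_k},\mathcal D_k,X\mid\mathbf W\big)=0. \tag{3}$$
Condition (3) is equivalent to the following statement.

**(P)** The law of $(\mathbf W,Z_{\mathcal L_k},X)$ given $\mathcal D=\mathbf d$ depends on $\mathbf d$ only through $d_k$.

**Definition 1.** A pair $(M,R)$ is *achievable with demand privacy* if there are schemes satisfying (2) and (3), with $F\to\infty$, whose memory and rate are at most $M+o(1)$ and $R+o(1)$. The infimum of such $R$ is $R_p^*(M)$.

Coefficient lists whose length does not grow with $F$ are therefore negligible, both in the caches and in the broadcast. Memory sharing with independent randomness preserves (P). The baseline scheme [11, Theorem 1] achieves $(M,N-LM)$ with demand privacy for $0\le M\le N/L$.

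**Definition 2.** A *base scheme* of rate $R$ consists of sets $\mathcal B_1,\dots,\mathcal B_K\subseteq[f]$ and a delivery code. The code maps any $V_1,\dots,V_K\in\{0,1\}^f$ to $Rf$ bits. Each user $k$ must recover $V_k$ from these bits and the bits of $V_1,\dots,V_K$ indexed by $\bigcup_{j\in\mathcal L_k}\mathcal B_j$.

In the associated placement, each file is cut into $f$ equal subfiles $W_{n,i}$, and cache $j$ stores $W_{n,i}$ for all $n\in[N]$ and $i\in\mathcal B_j$. We put
$$M=\frac Nf\max_j|\mathcal B_j|,\qquad \delta=1-\frac1f\min_k\Big|\bigcup_{j\in\mathcal L_k}\mathcal B_j\Big|,\qquad \beta=1-\frac1f\Big|\bigcup_{j\in[K]}\mathcal B_j\Big|.$$
Thus $\delta$ is the largest fraction of a file that a user lacks, and $\beta\le\delta$. Condition C1 of [11] says that the caches of each user hold $LM$ files' worth of distinct content. It gives $\delta=1-LM/N$.

For $N\ge K$, every non-private scheme with uncoded, file-symmetric placement yields a base scheme: let the users request distinct files and set the other files to zero. For $N<K$, the ability to serve $K$ distinct files is an assumption. It is Requirement 3 of [10]. The proof in [11] also uses it when it treats $K$ linear combinations as new files.

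## III. Main Results

We first revisit the network of [11, Example 1].

**Example 1.** Let $K=3$ and $L=2$, and cut each file into three subfiles. Let $Y_i$ be the column $(W_{1,i},\dots,W_{N,i})^T$. The server draws independent uniform rows $\mathbf p_j,\mathbf p_j'\in\mathbb F_2^N$ for $j\in[3]$, and stores
$$Z_j=\big(Y_j,\ \ \mathbf p_jY_{j-1}\oplus\mathbf p_j'Y_{j+1},\ \ \mathbf p_j,\ \mathbf p_j'\big).$$
User $k$ knows $Y_k$ and $Y_{k+1}$. It can therefore extract $\mathbf p_kY_{k-1}$ from cache $k$ and $\mathbf p'_{k+1}Y_{k-1}$ from cache $k+1$.

The server broadcasts the three rows $\mathbf q_k=\mathbf e_{d_k}\oplus\mathbf p_k\oplus\mathbf p'_{k+1}$ and the subfile $\bigoplus_k\mathbf q_kY_{k-1}$. User $k$ isolates $\mathbf q_kY_{k-1}$ and removes the two extracted terms, which leaves $W_{d_k,k-1}$.

For user 1, the unseen rows $\mathbf p_3'$ and $\mathbf p_3$ make $\mathbf q_2$ and $\mathbf q_3$ independent and uniform. The other users are symmetric. Hence rate $1/3$ is achieved privately with memory $(N+1)/3$, compared with $(N+2)/3$ in [10], [11].

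### A. Lifting with shared keys

Two observations extend the example. First, a subfile stored in some cache is lacked by at most $K-L$ users, and exactly $K-L$ caches are hidden from any user. One random combination per cache then supplies enough masks for that subfile. Second, a cache need only store parities of its combinations, because each of its users can fill in the rest from its own side information.

**Lemma 1.** Let $\mathcal U\subseteq[K]$, and let $a\ge b\ge1$ be integers with $a(K-L)\ge b\min\{|\mathcal U|,K-1\}$. There are matrices $C_{u,j}\in\mathbb F^{b\times a}$, for $u\in\mathcal U$ and $j\in[K]$, such that $C_{u,j}=0$ when $j\notin\mathcal L_u$ and, for every $k\in[K]$, the block matrix
$$(C_{u,j})_{u\in\mathcal U\setminus\{k\},\ j\notin\mathcal L_k} \tag{4}$$
has full row rank.

*Proof.* Treat the entries not forced to vanish as distinct indeterminates. It suffices to find, for each $k$, a minor of (4) that uses all its rows and is a nonzero polynomial. After a rotation we may take $k=1$, so the hidden caches are $L+1,\dots,K$.

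For $\mathcal S\subseteq\mathcal U\setminus\{1\}$, let $\Gamma(\mathcal S)$ be the set of hidden caches read by some user in $\mathcal S$. We claim that
$$a|\Gamma(\mathcal S)|\ge b|\mathcal S|. \tag{5}$$
If $\Gamma(\mathcal S)$ contains every hidden cache, this follows from the hypothesis. Otherwise it omits some hidden cache $h$, so $\mathcal S$ avoids the users $h-L+1,\dots,h$. Map $u\in\mathcal S$ to $u+L-1$ if $u\le h-L$, and to $u$ if $u>h$. Images of the first kind lie in $\{L+1,\dots,h-1\}$, and those of the second kind lie in $\{h+1,\dots,K\}$. This is an injection into $\Gamma(\mathcal S)$, and (5) follows from $a\ge b$.

By (5) and Hall's theorem, the rows of (4) can be matched to distinct columns through indeterminate entries. The minor on those columns contains the monomial of the matching, which no other term cancels. ∎

**Theorem 1.** For every base scheme and every $N$, the pair $(M+\Delta,R)$ is achievable with demand privacy, where
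$$\Delta=\delta+\frac{L-1}{K-L}\,\beta=\delta+(\tau-1)\beta .$$
In particular, if C1 holds and every subfile is stored in some cache, then
$$\left(M+1-\frac{LM}{N},\ R\right)$$
is achievable with demand privacy.

*Proof.* Put $b=K-L$. For $i\in[f]$, let $\mathcal U_i$ be the set of users who find index $i$ in none of their caches. Set
$$a_i=\begin{cases}K-L,& i\in\bigcup_j\mathcal B_j,\\ K-1,&\text{otherwise.}\end{cases}$$
In the first case $|\mathcal U_i|\le K-L$, since every cache has $L$ users. Hence Lemma 1 applies to $(\mathcal U_i,a_i,b)$ in both cases. Denote the resulting public matrices by $C^{(i)}_{u,j}$.

Let $F=fb\ell\nu$, and regard each subfile as a matrix $W_{n,i}\in\mathbb F^{b\times\ell}$. Stack $W_{1,i},\dots,W_{N,i}$ into $Y_i\in\mathbb F^{Nb\times\ell}$. Let $E_n$ be the selection matrix with $E_nY_i=W_{n,i}$.

Finally, set
$$\rho=(K-L)\delta f+(L-1)\beta f\le\sum_i a_i.$$
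Fix a $\rho\times\sum_ia_i$ Vandermonde matrix $G$ in which any $\rho$ columns are linearly independent.

*Placement phase.* The server draws independent uniform matrices $P_{j,i}\in\mathbb F^{a_i\times Nb}$ for $j\in[K]$ and $i\in[f]$. It computes $S_{j,i}=P_{j,i}Y_i$ and stacks $S_{j,1},\dots,S_{j,f}$ into $S_j$. Cache $j$ stores

1. its subfiles from the base scheme;
2. the parities $GS_j$;
3. the coefficients $P_j=(P_{j,i})_{i\in[f]}$.

The parities occupy $\rho\ell\nu=\Delta F$ bits. The size of $P_j$ does not depend on $\ell$.

*Delivery phase.* For $u\in\mathcal U_i$, define
$$Q_{u,i}=E_{d_u}+\sum_{j\in\mathcal L_u}C^{(i)}_{u,j}P_{j,i}. \tag{6}$$
For $u\notin\mathcal U_i$, put $Q_{u,i}=0$. Let $V_u$ be the file whose $i$-th subfile is $V_{u,i}=Q_{u,i}Y_i$.

The server broadcasts $Q=(Q_{u,i})$ and applies the base delivery code to $V_1,\dots,V_K$, once for each bit position within a subfile. As $\ell\to\infty$, the rate tends to $R$.

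*Decodability.* If $k\notin\mathcal U_i$, then user $k$ knows $Y_i$ and can compute $V_{u,i}$ for every $u$. It thus has the side information required by the base decoder, and it recovers $V_k$.

Now fix $j\in\mathcal L_k$. Using $P_j$, the user computes $S_{j,i}$ whenever $k\notin\mathcal U_i$. At most $\delta f$ indices remain, and $\beta f$ of them are uncached. So at most $\rho$ rows of $S_j$ are unknown. The corresponding columns of $G$ are independent, and $GS_j$ determines those rows. For each missing index $i$, equation (6) then gives
$$W_{d_k,i}=V_{k,i}-\sum_{j\in\mathcal L_k}C^{(i)}_{k,j}S_{j,i}.$$

*Demand privacy.* Fix $k$ and $\mathbf d$. Condition on $\mathbf W$ and $(P_j)_{j\in\mathcal L_k}$, whose joint law does not depend on $\mathbf d$. This fixes $Z_{\mathcal L_k}$. Together with $d_k$, it also fixes every $Q_{k,i}$.

For a given $i$, stack the matrices $Q_{u,i}$ with $u\in\mathcal U_i\setminus\{k\}$. By (6), the result is a constant plus the product of the matrix (4) with the stack of $(P_{j,i})_{j\notin\mathcal L_k}$. The first factor has full row rank and the second is uniform. The result is therefore uniform, whatever the demands are. These stacks are conditionally independent for different $i$.

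Thus the conditional law of $Q$ depends on $\mathbf d$ only through $d_k$. Since $X$ is a function of $(Q,\mathbf W)$, property (P) holds. ∎

**Remark 1.** We have $\Delta\le\tau\delta\le t\delta$. The first inequality is strict whenever $L\ge2$ and $\beta<\delta$. If $\beta=0$, the proof also works with $a_i=b=1$ and $\rho=\delta f$, so the number of subfiles need not increase.

For each $i\in[\lfloor K/L\rfloor]$, the construction of [4] is a base scheme satisfying C1 with $M=iN/K$ and $R=(K-iL)/(i+1)$. It stores every subfile in $i$ caches. Theorem 1 gives the following.

**Corollary 1.** For $i\in[\lfloor K/L\rfloor]$, the pair
$$\left(1+\frac{i(N-L)}{K},\ \frac{K-iL}{i+1}\right)$$
is achievable with demand privacy.

**Example 2.** Let $L=K-1$ and $K\le N\le(K-1)^2$. Then $\tau\ge N/L$, so every pair (1) has memory at least $N/L$, even with $t$ replaced by $\tau$. Those pairs add nothing to the baseline scheme, whose rate at $M=(N+1)/K$ is $(N-K+1)/K$. Corollary 1 gives rate $1/K$ at the same memory, which is smaller by the factor $N-K+1$.

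### B. Lower bounds on the memory needed for privacy

The invariance (P) is the usual starting point for converses under demand privacy [7], [8]. We combine it with conditionally independent copies, a device from [13], applied to the caches that one user cannot read.

**Lemma 2.** Fix a demand-private scheme and demand vectors $\mathbf d^{(1)},\dots,\mathbf d^{(J)}$ with the same first entry. There are jointly distributed variables
$$\mathbf W,\quad X,\quad Z_1,\dots,Z_L,\quad \big(Z^{(s)}_{L+1},\dots,Z^{(s)}_K\big)_{s\in[J]}$$
such that, for each $s$, the tuple $(\mathbf W,X,Z_1,\dots,Z_L,Z^{(s)}_{L+1},\dots,Z^{(s)}_K)$ has the law of the scheme under $\mathbf d^{(s)}$.

*Proof.* By (P), the tuple $(\mathbf W,X,Z_1,\dots,Z_L)$ has the same law under all $J$ vectors. Sample it once. Then, independently for each $s$, sample the remaining caches from their conditional law under $\mathbf d^{(s)}$. ∎

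In this coupling, the single transmission $X$ serves all $J$ demand vectors, provided that the $s$-th copy of the hidden caches is used for $\mathbf d^{(s)}$.

**Definition 3.** A demand-private scheme *retains* a base placement with overhead $m$ if each cache consists of its base subfiles and $mF$ extra bits. The extra bits and the delivery may be arbitrary, including randomized and nonlinear.

The liftings of [10], [11] and Theorem 1 are all of this kind.

**Theorem 2.** Suppose a demand-private scheme of rate $R$ retains a base placement with overhead $m$. With $J=\lfloor N/(K-1)\rfloor$,
$$m\ge\max\left\{\frac{N\delta-R}{N+L-1},\ \frac{J\big(\delta+(K-2)\beta\big)-R}{L+J(K-L)}\right\}. \tag{7}$$
For a fixed base scheme and its rate $R$, the right side tends, as $N\to\infty$, to
$$\Delta_0=\max\left\{\delta,\ \frac{\delta+(K-2)\beta}{K-L}\right\}.$$
Moreover, $\Delta\le2\Delta_0$ always holds, and $\Delta=\Delta_0$ if $\beta=0$, $M=0$ or $L\in\{1,K-1\}$.

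*Proof.* Rotate the indices so that user 2 lacks a fraction $\delta$ of each file.

For the first bound, apply Lemma 2 to $N$ demand vectors in which user 2 requests each file in turn and the other demands are fixed. Let $\mathbf W'$ consist of all subfiles that user 2 lacks, and let $\mathbf W''$ be the rest of the library. The base content of user 2's caches lies in $\mathbf W''$. By (2), $\mathbf W'$ is therefore determined by $\mathbf W''$, $X$, the extra bits of caches $2,\dots,L$, and the $N$ copies of the extra bits of cache $L+1$. Hence
$$N\delta F=H(\mathbf W'\mid\mathbf W'')\le RF+(L-1+N)mF .$$

The second bound is trivial if $J=0$. Otherwise, apply Lemma 2 to $J$ vectors in which users $2,\dots,K$ request $J(K-1)$ distinct files in total. This time, let $\mathbf W'$ consist of

- the subfiles that user 2 lacks in the $J$ files it requests, and
- the uncached subfiles of the $J(K-2)$ files requested by users $3,\dots,K$.

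Again let $\mathbf W''$ be the rest. Suppose we are given $\mathbf W''$, $X$, and the extra bits of all $L+J(K-L)$ caches in the coupling. We can run the decoder of user 2 in every copy and recover its $J$ files. After that, every cached subfile of the library is known, so we can run all the other decoders. This determines $\mathbf W'$, and so
$$J\big(\delta+(K-2)\beta\big)\le R+\big(L+J(K-L)\big)m .$$
This proves (7), and the limit follows.

Since $\delta\ge\beta$, the second term of $\Delta_0$ is at least $\tau\beta$. Thus $\Delta\le\delta+\tau\beta\le2\Delta_0$. The same term equals $\tau\beta+(\delta-\beta)/(K-L)$, while $\Delta=\tau\beta+(\delta-\beta)$. Together with $\delta\le\Delta$, this gives $\Delta_0\le\Delta$.

If $\beta=0$ or $L=1$, the first term of $\Delta_0$ equals $\Delta$. If $L=K-1$, or if $M=0$ (so that $\delta=\beta=1$), the second term equals $\Delta$. ∎

The next result places no restriction on the placement.

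**Theorem 3.** For all $K$, $L<K$, $N$ and $M$,
$$R_p^*(M)\ge N-\left(L+(K-L)\left\lceil\frac{N-1}{K-1}\right\rceil\right)M. \tag{8}$$
Consequently, for fixed $K$, $L$ and $M$,
$$\lim_{N\to\infty}\frac{R_p^*(M)}{N}=1-\frac M\tau\quad\text{if }M<\tau,\qquad \lim_{N\to\infty}R_p^*(M)=K\quad\text{if }M\ge\tau .$$

*Proof.* For $N=1$, the bound is $R+LM\ge1$, which follows from (2). For $N\ge2$, put $J=\lceil(N-1)/(K-1)\rceil$. Choose $J$ demand vectors in which user 1 requests file $N$ and the other users together request all the remaining files. In the coupling of Lemma 2, the library is determined by $X$ and $L+J(K-L)$ cache contents. This gives (8).

Apply Theorem 1 to the base scheme with empty caches and rate $K$. It yields the pair $(\tau,K)$. Memory sharing with $(0,N)$ gives $R_p^*(M)\le N-(N-K)M/\tau$ for $M\le\tau$. With (8), this proves the first limit.

For $M\ge\tau$ we have $R_p^*(M)\le K$. On the other hand, the $K$ caches and $\lfloor N/K\rfloor$ suitable transmissions determine $K\lfloor N/K\rfloor$ files. This cut-set argument [1] gives $R_p^*(M)\ge K-KM/\lfloor N/K\rfloor$ for $N\ge K$, which proves the second limit. ∎

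### C. The exact trade-off for large caches

When the placement is allowed to change, privacy can be free. The scheme below hides the demands through secret changes of basis and a perturbation that every user can cancel.

For dedicated caches, related devices appear in the MDS-based scheme of [6] and in [9]. The latter attains the cut-set bound on a slightly larger interval than ours for $L=1$ and $N,K\ge3$, under a privacy condition in which users do not know the library.

Put $r=\lceil K/L\rceil\ge2$ and $g=rL+1>K$. For $k\in[K]$, let $\mathcal H_k=\{x\in\mathbb F^g:x_k=0\}$.

**Lemma 3.** There are matrices $A_1,\dots,A_K\in\mathbb F^{r\times g}$ and rows $\phi_{\mathcal I}\in\mathbb F^g$, for $\mathcal I\subseteq[K]$, such that for every $k\in[K]$:

1. the rows of the $A_j$ with $j\in\mathcal L_k$ form a basis of $\mathcal H_k$;
2. if $k\in\mathcal I$, then $\phi_{\mathcal I}\notin\mathcal H_k$;
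3. if $k\notin\mathcal I$, then $\phi_{\mathcal I}=\sum_{j\in\mathcal L_k}y_jA_j$ with every $y_j\in\mathbb F^r$ nonzero.

*Proof.* Call the coordinates $K+1,\dots,g$ *spare*, and let $\psi=\sum_{i>K}\mathbf e_i$. For $k\in[K]$, set column $k$ of $A_j$ to zero whenever $j\in\mathcal L_k$. Treat all other entries as indeterminates. For $j\in[L]$, the permitted columns of $A_j$ are then $j+1,\dots,j+K-L$ and the spare ones.

We first find values for which the rows of $A_1,\dots,A_L$ form a basis of $\mathcal H_1$ and the expansion of $\psi$ uses a row of each matrix. Let
$$c_0=1,\qquad c_j=\min\{jr+1,\ j+K-L\}\quad(j\in[L]).$$
Then $c_L=K$. Let $h$ be the least $j\ge1$ with $j+K-L<jr+1$. Since $K<g$, we have $h\le L$. The difference $c_j-c_{j-1}$ equals $r$ for $j<h$, and it lies between $1$ and $r-1$ for $j\ge h$.

Give $A_j$ the rows $\mathbf e_u$ with $c_{j-1}<u\le c_j$. These are permitted, because $c_{j-1}\ge j$ and $c_j\le j+K-L$. Fill the remaining $rL-(K-1)=g-K$ rows with the distinct spare unit vectors. The rows now form a basis of $\mathcal H_1$, and each $A_j$ with $j\ge h$ has a spare row.

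If $h>1$, make two changes. Subtract $\mathbf e_{c_{h-1}}$ from one spare row of $A_h$. For $2\le j<h$, subtract $\mathbf e_{c_{j-1}}$ from the row $\mathbf e_{c_j}$ of $A_j$. These changes are permitted, since for $2\le j\le h$,
$$j+1\le(j-1)r+1=c_{j-1}\le j+K-L .$$
They are unitriangular, so the rows remain a basis. By telescoping, $\psi$ is the sum of the rows that were originally spare and the rows that were originally $\mathbf e_{c_1},\dots,\mathbf e_{c_{h-1}}$. This sum uses a row of every $A_j$, $j\in[L]$. Mark one such row in each matrix.

Now return to the indeterminate matrices. Stack $A_1,\dots,A_L$ and delete column 1. Consider the determinant of this square matrix, and the $L$ determinants obtained by replacing one marked row by $\psi$ without its first coordinate. The values just found and Cramer's rule show that all are nonzero polynomials over $\mathbb F_2$. Rotating the caches and the first $K$ coordinates fixes $\psi$ and gives such polynomials for every user. At a common non-root, property 1 holds for all $k$, and the expansion of $\psi$ has a nonzero component in each $A_j$, $j\in\mathcal L_k$.

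Finally, put $\phi_{\mathcal I}=\lambda\psi+\sum_{u\in\mathcal I}\mathbf e_u$. Property 2 is immediate. For $k\notin\mathcal I$ and $j\in\mathcal L_k$, the component $y_j$ is an affine function of $\lambda$ with nonzero slope, so it vanishes for at most one $\lambda$. If $|\mathbb F|>2^KKL$, some $\lambda$ gives property 3 in every case. ∎

**Theorem 4.** For all $K$, $L<K$ and $N$,
$$R_p^*(M)=1-\frac{LM}{N}\qquad\text{for}\qquad \frac{N\lceil K/L\rceil}{L\lceil K/L\rceil+1}\le M\le\frac NL .$$

*Proof.* The caches of one user and $N$ transmissions, one for each of its possible requests, determine the library. Thus $LM+NR\ge N$, even without privacy. Since $(N/L,0)$ is achievable, memory sharing reduces the theorem to achieving $(Nr/g,1/g)$.

*Placement phase.* Regard $W_n$ as a matrix in $\mathbb F^{g\times\ell}$. The server draws independent uniform invertible matrices $T_n\in\mathbb F^{g\times g}$ and $B_{j,n}\in\mathbb F^{r\times r}$, for $n\in[N]$ and $j\in[K]$. Put $\tilde A_{j,n}=B_{j,n}A_jT_n$. For every $n$, cache $j$ stores $\tilde A_{j,n}$ and $\tilde A_{j,n}W_n$. The memory tends to $Nr/g$ as $\ell\to\infty$.

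*Delivery phase.* Let $\mathcal I_n=\{k:d_k=n\}$ and $x_n=\phi_{\mathcal I_n}T_n$. The server broadcasts $x_1,\dots,x_N$ and $\sum_nx_nW_n$. The rate tends to $1/g$.

*Decodability.* For $n\ne d_k$, property 3 puts $x_n$ in the row span of the $\tilde A_{j,n}$, $j\in\mathcal L_k$. User $k$ can therefore cancel $x_nW_n$, and is left with $x_{d_k}W_{d_k}$. By properties 1 and 2, the row $x_{d_k}$ completes the $g-1$ cached coefficient rows of that file to a basis. The user solves for $W_{d_k}$.

*Demand privacy.* Fix $k$ and $\mathbf d$, and let $O_n=\big((\tilde A_{j,n})_{j\in\mathcal L_k},x_n\big)$. The variables $O_1,\dots,O_N,\mathbf W$ are independent, and they determine $(Z_{\mathcal L_k},X)$. It suffices to show that the law of $O_n$ depends only on whether $n=d_k$.

If $n=d_k$, the rows of $O_n$ form the product of $T_n$ with an invertible matrix independent of $T_n$. They therefore form a uniform invertible matrix.

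If $n\ne d_k$, property 3 gives
$$x_n=\sum_{j\in\mathcal L_k}\big(y_jB_{j,n}^{-1}\big)\tilde A_{j,n}.$$
Given the $B_{j,n}$, the stack of the $\tilde A_{j,n}$ with $j\in\mathcal L_k$ is uniform among $(g-1)\times g$ matrices of full row rank. It is thus independent of the $B_{j,n}$. Since every $y_j$ is nonzero, the rows $y_jB_{j,n}^{-1}$ are independent and uniform on $\mathbb F^r\setminus\{0\}$. So the law of $O_n$ is the same for all sets $\mathcal I_n$ that omit $k$. Hence (P) holds. ∎

**Remark 2.** On this interval the optimal rate is $1/N$ times the baseline rate of [11], and it equals the optimal non-private rate. Theorem 4 also covers $N\le L$, where lifting a scheme that satisfies C1 by Theorem 1 already uses memory at least $N/L$.

## IV. Conclusion

Sharing keys among users and storing only their parities lifts every base scheme with additional memory $\delta+(\tau-1)\beta$. Under C1, and when every subfile is cached, this is $1-LM/N$ for all $K$ and $L<K$. As $N\to\infty$, no scheme that retains such a placement and its rate can use less. For unrestricted schemes, we found the leading term of the optimal rate for fixed caches and large libraries, and the exact rate for large caches. The least overhead for general placements with $0<\beta<\delta$, and the unrestricted trade-off at intermediate cache sizes, are not determined here.
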